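# A Short Proof of the Local Approximation Theorem for Discounted Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discounted Markov Decision Problem with bounded nonnegative stage costs, a bounded number of controls per state, and a bounded number of successors per control. Heinz, Kaibel, Peinhardt, Rambau, and Tuchscherer showed that its optimal value at a given state is approximated from below, within $\varepsilon$, by a reduced linear program whose size is bounded independently of the number of states. We prove their theorem by writing down one feasible solution of that program: the optimal value function minus a penalty that grows exponentially with the distance from the given state. Feasibility is checked in a single chain of inequalities. The error estimate needs no induction, no analysis of tight constraints, and no comparison of trajectories.

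## 1 Introduction

The optimal value function $J^*$ of a discounted Markov Decision Problem (MDP) solves a linear program with one variable per state. In many applications this program is far too large to write down. If only the value at one state $i_0$ is wanted, one can keep the variables and constraints of a small set $\hat S$ of states and delete the rest. Heinz, Kaibel, Peinhardt, Rambau, and Tuchscherer [3, Theorem 1] proved that, for bounded nonnegative costs and bounded branching, this gives an $\varepsilon$-close lower bound on $J^*(i_0)$ with $|\hat S|$ bounded independently of the total number of states. Their method was developed further in [4, 5].

The purpose of this paper is to give a simpler proof of that theorem, for the same reduced program and the same neighborhood $\hat S$. Let $\alpha$ be the discount factor and $\delta(i)$ the number of transitions needed to reach $i$ from $i_0$. The function

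$$i\;\longmapsto\; J^*(i)-\varepsilon\,\alpha^{-\delta(i)}$$

still satisfies the constraints of the full program, and it is nonpositive far from $i_0$. Deleting nonpositive terms from the right-hand side of a constraint keeps the constraint valid. So the function is feasible for the reduced program, with objective value $J^*(i_0)-\varepsilon$.

The proof in [3] studies an *optimal* solution instead. It passes to a second objective function to obtain a tight constraint at every state, derives a recursion for the error from these constraints, and solves the recursion by reverse induction over nested neighborhoods. The other route known to us is truncation of the time horizon. It underlies sparse sampling [6] and appears in recent locality results of Prashant and Easwaran [7, Section 4] and Shihab [9, Lemmas 13 and 14]. To obtain the theorem that way, one identifies the reduced program with an auxiliary MDP, shows that the two MDPs agree during the first steps, and bounds the remaining cost. Our error estimate needs none of the steps of either route.

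The ingredients have precedents. Subtracting a multiple of a Lyapunov function to obtain a feasible LP solution is a device of de Farias and Van Roy [2]. They use it to repair violated constraints, whereas we start from a feasible solution and use it to force a sign outside $\hat S$. An error profile proportional to $\alpha^{-\delta(i)}$ is the outcome of the induction in [3], and it is also stated in [7] for a different truncation. Our contribution is the observation that this profile can itself serve as the Lyapunov function, so that it no longer has to be derived.

Section 2 fixes the notation and recalls the classical linear program. Section 3 contains the theorem and its proof. In Section 4 we apply the same argument to upper bounds, policies, and single controls.

## 2 Preliminaries

We use the notation of [3]. An MDP has a finite or countable set $S$ of *states* and, for each $i\in S$, a finite nonempty set $U(i)$ of *controls*. Using $u\in U(i)$ in state $i$ incurs the *expected stage cost* $g(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$. We assume $0\le g(i,u)\le G$ for some $G>0$.

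A *policy* $\mu$ chooses a control $\mu(i)\in U(i)$ in every state. For a discount factor $\alpha\in(0,1)$, its *value function* and the *optimal value function* are

$$J_\mu(i):=\mathbb E\Big(\sum_{k=0}^\infty\alpha^k g(j_k,\mu(j_k))\Big),\qquad J^*(i):=\inf_\mu J_\mu(i),$$

where $j_0=i,j_1,j_2,\dots$ are the states visited under $\mu$. Summing the geometric series gives

$$0\le J^*\le C:=\frac{G}{1-\alpha}. \tag{1}$$

The only result we import from the theory of MDPs is Bellman's equation (see [1] or [8, Section 6.2]):

$$J^*(i)=\min_{u\in U(i)}\Big\{g(i,u)+\alpha\sum_{j\in S}p_{ij}(u)J^*(j)\Big\}\qquad\forall i\in S.$$

The classical linear program has the constraints

$$J(i)\le g(i,u)+\alpha\sum_{j\in S}p_{ij}(u)J(j)\qquad\forall i\in S\ \ \forall u\in U(i). \tag{2}$$

It rests on the following textbook fact, whose proof we include for completeness.

*Remark 1.* The function $J^*$ satisfies (2), and every bounded solution $J$ of (2) satisfies $J\le J^*$. The first claim is immediate from Bellman's equation. For the second, put $m:=\sup_i\,(J(i)-J^*(i))$. Applying (2) with a control that attains Bellman's minimum gives $J(i)-J^*(i)\le\alpha m$ for every $i$. Hence $m\le\alpha m$, and so $m\le0$.

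## 3 The Structural Result

We state the theorem of [3] with an explicit constant in the size bound.

**Theorem 1.** *Let $c,d\in\mathbb N$ with $cd\ge2$, and let $G>0$. Consider an MDP in which*

- *every state has at most $c$ controls,*
- *every state and control have at most $d$ successors of positive probability,*
- *all expected stage costs lie in $[0,G]$.*

*Given $0<\alpha<1$, $i_0\in S$, and $\varepsilon>0$, put*

$$r:=\log\Big(\frac{\varepsilon(1-\alpha)}{G}\Big)\Big/\log\alpha .$$

*Then there is a set $\hat S\subseteq S$ containing $i_0$ for which the following hold.*

*(i) $|\hat S|\le\max\{1,\,2(cd)^r\}$, whatever the size of $S$.*

*(ii) The reduced linear program*

$$\max\Big\{J(i_0)\ \Big|\ J(i)\le g(i,u)+\alpha\sum_{j\in\hat S}p_{ij}(u)J(j)\quad\forall i\in\hat S\ \ \forall u\in U(i)\Big\} \tag{$\mathrm L_{\hat S}$}$$

*has a nonnegative optimal solution, and every optimal solution $\underline J$ satisfies*

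$$0\le J^*(i_0)-\underline J(i_0)\le\varepsilon .$$

Part (i) is the bound $O((cd)^r)$ of [3]. The maximum with $1$ matters only in the trivial range $\varepsilon>C$, where it is needed because $\hat S$ must contain $i_0$.

**Definition 1 (Depth).** *The* depth *$\delta(i)$ of a state $i$ is the least number of transitions of positive probability, under any controls, that lead from $i_0$ to $i$.*

States that cannot be reached from $i_0$ have no influence on the values of those that can. We discard them, so that all depths are finite.

*Proof (Theorem 1).* Define

$$\hat S:=\{i_0\}\cup\{i\in S\mid\delta(i)<r\},\qquad w(i):=\varepsilon\,\alpha^{-\delta(i)}.$$

*Size.* If $r\le0$, then $\hat S=\{i_0\}$. Otherwise $|\hat S|\le\sum_{0\le h<r}(cd)^h\le2(cd)^r$, since at most $(cd)^h$ states have depth $h$ and $cd\ge2$.

*A feasible solution of value $J^*(i_0)-\varepsilon$.* A transition increases the depth by at most one, and $\varepsilon\alpha^{-r}=C$. Therefore

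$$\alpha\,w(j)\le w(i)\ \text{ if }p_{ij}(u)>0,\qquad\qquad w(j)\ge C\ \text{ if }j\notin\hat S. \tag{3}$$

For all $i\in\hat S$ and $u\in U(i)$ we obtain

$$
\begin{aligned}
J^*(i)-w(i)&\le g(i,u)+\alpha\sum_{j\in S}p_{ij}(u)\big(J^*(j)-w(j)\big)\\
&\le g(i,u)+\alpha\sum_{j\in\hat S}p_{ij}(u)\big(J^*(j)-w(j)\big).
\end{aligned}\tag{4}
$$

The first step combines (2) for $J^*$ with the first part of (3). The second drops terms that are nonpositive by (1) and the second part of (3). So $J^*-w$, restricted to $\hat S$, is feasible for $(\mathrm L_{\hat S})$. Its value is $J^*(i_0)-\varepsilon$.

*No feasible solution has value above $J^*(i_0)$.* Let $J$ be feasible for $(\mathrm L_{\hat S})$. Put $J^+:=\max\{J,0\}$ on $\hat S$ and $J^+:=0$ elsewhere. Then $J^+$ satisfies (2). Indeed, where $J^+(i)=0$ the right-hand side is nonnegative, and where $J^+(i)=J(i)>0$ it is at least the right-hand side for $J$ in $(\mathrm L_{\hat S})$. Remark 1 now gives $J(i_0)\le J^+(i_0)\le J^*(i_0)$.

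Thus $(\mathrm L_{\hat S})$ is feasible and bounded, and its optimum lies between $J^*(i_0)-\varepsilon$ and $J^*(i_0)$. If $J$ is optimal, then the restriction of $J^+$ to $\hat S$ is a nonnegative optimal solution. $\square$

For $r>0$, the set $\hat S$ is exactly the neighborhood of radius $H=\lceil r\rceil-1$ used in [3].

*Remark 2.* The solution $J^*-w$ can be optimal, so the error bound for this $\hat S$ cannot be improved in general. Take a deterministic path $0\to1\to\dots\to n$ with $n\ge1$, a loop at $n$, and all stage costs equal to $G$. Then $J^*\equiv C$. For $i_0=0$ and $\varepsilon=\alpha^nC$ we have $\hat S=\{0,\dots,n-1\}$. The constraints of $(\mathrm L_{\hat S})$ imply

$$J(0)\le G(1+\alpha+\dots+\alpha^{n-1})=C-\varepsilon,$$

and $J^*-w$ attains this value.

## 4 Applications

An upper bound on $J^*(i_0)$ is obtained in [3] by assigning the value $C$ to all deleted states:

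$$\max\Big\{J(i_0)\ \Big|\ J(i)\le g(i,u)+\alpha\sum_{j\in\hat S}p_{ij}(u)J(j)+\alpha\sum_{j\notin\hat S}p_{ij}(u)\,C\quad\forall i\in\hat S\ \ \forall u\in U(i)\Big\}. \tag{$\mathrm U_{\hat S}$}$$

Its error is estimated there by repeating the induction. The calculation (4) bounds the whole gap between the two programs at once. Such two-sided bounds are the subject of [3, 4, 5], and we include the next statement only for its short derivation.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\hat S$ be the set constructed in its proof. Then $(\mathrm U_{\hat S})$ has an optimal solution $\overline J$, and*

$$\underline J(i_0)\le J^*(i_0)\le\overline J(i_0)\le\underline J(i_0)+\varepsilon .$$

*Proof.* By (1) and (2), the restriction of $J^*$ is feasible for $(\mathrm U_{\hat S})$. Now let $J$ be any feasible solution, extended by $C$ outside $\hat S$. It satisfies (2) at all $i\in\hat S$ and is at most $C$ outside $\hat S$. These are the only properties of $J^*$ used in (4). Hence the restriction of $J-w$ is feasible for $(\mathrm L_{\hat S})$, and $J(i_0)-\varepsilon\le\underline J(i_0)$. So $(\mathrm U_{\hat S})$ is feasible and bounded, with optimum between $J^*(i_0)$ and $\underline J(i_0)+\varepsilon$. The first inequality is part of Theorem 1. $\square$

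*Remark 3.* The conditions (3) remain true when $\hat S$ is enlarged. Part (ii) of Theorem 1 and Corollary 1 therefore hold for every finite set of reachable states that contains $\hat S$.

*Remark 4.* As observed in [3, Section 4], one can evaluate a policy $\mu$ by replacing every $U(i)$ with $\{\mu(i)\}$, and a single control $u\in U(i_0)$ by replacing only $U(i_0)$ with $\{u\}$. Both restrictions preserve the assumptions of Theorem 1. The theorem and the corollary thus also approximate $J_\mu(i_0)$ and the least cost from $i_0$ among the policies that use $u$ at $i_0$.
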